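\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\B{\mathbb B}
\def\la{\langle}
\def\ra{\rangle}
\def\ph{\varphi}
\def\epsilon{\varepsilon}
\def\tto{\rightrightarrows}
\def\h{\hfill\square}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\DC}{DC}
\setlist[enumerate,1]{itemsep=0.0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}

\begin{document}
\begin{center}
{\bf Near Convexity and Domains of Subdifferentials in Banach Spaces}
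\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small
\noindent{\bf Abstract.} We study which subsets of a Banach space are domains of subdifferentials of proper lower semicontinuous convex functions. Let $g$ be such a function on a space with an equivalent locally uniformly rotund norm, for instance a separable or a reflexive space. We prove that every $F_\sigma$ set between $\dom\partial g$ and $\dom g$ is a subdifferential domain, without any interiority assumption. The same construction shows that every nonempty $\sigma$-compact nearly convex subset of an arbitrary Banach space is a subdifferential domain. The Euclidean case of this result answers the questions of Moffat, Moursi, and Wang. We also characterize the convex subdifferential domains in reflexive spaces, and we find in every infinite-dimensional Banach space an $F_\sigma$ subspace which is not a subdifferential domain. Finally, we prove that in a Hilbert space every $F_\sigma$ set between the domain of a maximally monotone mapping and its convex hull is again the domain of a maximally monotone mapping.\\[1ex]
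{\bf Key words.} Nearly convex set, subdifferential, maximally monotone mapping, $F_\sigma$ set, support point, proximal mapping.\\[1ex]
{\bf AMS subject classifications.} 49J52, 47H05, 52A41, 46B20\par}

\section{Introduction}

The points at which a convex function has a subgradient need not form a convex set; see \cite[p.~218]{r}. In $\R^d$ this loss of convexity is confined to the relative boundary. Indeed, Minty \cite{Minty1961} proved that the domain of a maximally monotone mapping on $\R^d$ is {\em nearly convex}, that is, it has a dense convex subset. In infinite dimensions the relative interior is often empty, and the classical results say less about the shape of such a domain. Br{\o}ndsted and Rockafellar \cite{br} showed that $\dom\partial g$ is dense in $\dom g$ for every proper lower semicontinuous convex function $g$ on a Banach space. Rockafellar \cite{R1970} established an approximate form of convexity for domains of maximally monotone mappings on reflexive spaces.

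The converse problem was posed by Moffat, Moursi, and Wang \cite[Section~8]{mmw2016}. They asked whether every convex set, or every nearly convex set, in $\R^d$ is the domain or the range of a subdifferential, and how such ranges differ from those of maximally monotone mappings. They realized open convex sets, closed convex sets, qualified intersections of these, and planar polyhedral sets from which the edges but not the vertices are removed. As far as we know, these are the closest earlier results. Nam, Thieu, and Yen \cite{nty}, who developed the calculus of nearly convex functions and set-valued mappings, record the three questions as unsolved.

In this paper, we treat the converse problem in Banach spaces by a method that does not need interior points of any kind. Our main result says that a subdifferential domain can be enlarged almost at will. If the space has an equivalent locally uniformly rotund norm, as all separable and all reflexive spaces do, then a set $D$ with
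\begin{equation*}
\dom\partial g\subset D\subset\dom g
\end{equation*}
is the domain of a subdifferential if and only if it is an $F_\sigma$ set. This is a special case of Theorem~\ref{main}, which gives an exact criterion in every Banach space for those sets $D\supset\dom\partial g$ that are suitably approximated by the sublevel sets of $g$.

We deduce that {\em every nonempty $\sigma$-compact nearly convex subset of a Banach space is a subdifferential domain}. For example, there is a convex function on $L^2(0,1)$ whose proximal mapping has exactly the step functions as its range. In $\R^d$ it follows that the domains and the ranges, both of subdifferentials and of maximally monotone mappings, are precisely the nonempty nearly convex $F_\sigma$ sets, which answers the questions from \cite{mmw2016}. In no infinite-dimensional Banach space can $\sigma$-compactness be weakened to the $F_\sigma$ property, even for linear subspaces. For convex subsets of reflexive spaces we identify the missing condition, which concerns support points. We also prove a counterpart of the main result for maximally monotone mappings on Hilbert spaces.

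We do not obtain an intrinsic description of all subdifferential domains in infinite dimensions. In particular, for nearly convex sets that are neither convex nor $\sigma$-compact our geometric conditions are only sufficient.

Section~2 contains the auxiliary results. The main construction is carried out in Section~3 and applied to nearly convex and convex sets in Section~4. Section~5 deals with maximally monotone mappings.

Throughout, $X$ is a real Banach space with dual $X^*$ and closed unit ball $\B$, and $\N=\{1,2,\ldots\}$. We write $\overline\Omega$ and $\co\Omega$ for the closure and the convex hull of $\Omega\subset X$, and $d(x;\Omega)$ for the distance from $x$ to $\Omega$. The class of proper lower semicontinuous convex functions on $X$ is denoted by $\Gamma(X)$. A set is a {\em subdifferential domain} if it equals $\dom\partial f=\{x\in X\;|\;\partial f(x)\neq\emptyset\}$ for some $f\in\Gamma(X)$. Compactness and the $F_\sigma$ property refer to the norm topology, and Lipschitz functions are Lipschitz on the whole space.

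\section{Preliminaries}

This section introduces the mode of approximation and the class of sets that appear in our main theorem. We begin with the facts from convex analysis that will be used; see \cite[Chapters~2 and~3]{z}.

\begin{Proposition}\label{facts} Let $f\in\Gamma(X)$, and let $h,h_1,\ldots,h_m\colon X\to\R$ be convex and continuous.
\begin{enumerate}
\item The function $f$ has a continuous affine minorant, and $\partial f$ is maximally monotone; in particular, $\dom\partial f\neq\emptyset$. If $f$ is finite on $X$, then it is continuous.
\item We have $\partial h(x)\neq\emptyset$ and $\partial(f+h)(x)=\partial f(x)+\partial h(x)$ for all $x\in X$.
\item If $h=\max_ih_i$, then $\partial h(x)=\co\bigcup\{\partial h_i(x)\;|\;h_i(x)=h(x)\}$.
\item If $X$ is reflexive, then the Fenchel conjugate $f^*$ belongs to $\Gamma(X^*)$ and $\partial f^*=(\partial f)^{-1}$.
\end{enumerate}
\end{Proposition}

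We say that a sequence $\{P_k\}$ of subsets of $X$ {\em approximates a set $D$ $\sigma$-uniformly} if $D=\bigcup_{j\in\N}K_j$, where $d(\cdot;P_k)\to0$ uniformly on each $K_j$ as $k\to\infty$. Replacing $K_j$ by $(K_1\cup\cdots\cup K_j)\cap j\B$, we can always take the sets $K_j$ bounded and increasing.

\begin{Lemma}\label{approx} Let $D\subset X$, and let $P_1\subset P_2\subset\cdots$ be subsets of $X$. Then $\{P_k\}$ approximates $D$ $\sigma$-uniformly in each of the following cases:
\begin{enumerate}
\item $D$ is $\sigma$-compact and lies in the closure of $\bigcup_kP_k$.
\item A sequence $\{P_k'\}$ approximates $D$ $\sigma$-uniformly, and every bounded subset of each $P_k'$ lies in some $P_l$.
\end{enumerate}
\end{Lemma}
{\bf Proof.} Fix $\epsilon>0$. In case (a), a compact set $K\subset D$ is covered by the increasing open sets $\{d(\cdot;P_k)<\epsilon\}$, and hence by one of them. In case (b), let $K$ be a bounded set on which $d(\cdot;P_k')<\epsilon$. The points of $P_k'$ within distance $\epsilon$ of $K$ form a bounded set, so $d(\cdot;P_l)<\epsilon$ on $K$ for all large $l$. $\h$

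\medskip
For a nonnegative function $g\in\Gamma(X)$ and $L>0$, consider the classical Pasch--Hausdorff envelope (see, e.g., \cite[Example~9.11]{rw})
\begin{equation*}
g_L(x)=\inf\big\{g(y)+L\|x-y\|\;\big|\;y\in X\big\},\ \;x\in X.
\end{equation*}
It is convex and $L$-Lipschitz, and $0\leq g_L\leq g_{L'}\leq g$ whenever $L\leq L'$. The next lemma shows that $g_L$ is steep at every point outside $\dom\partial g$.

\begin{Lemma}\label{descent} Let $g\in\Gamma(X)$ be nonnegative, let $L>0$, and let $x\notin\dom\partial g$. Then there exists $y\neq x$ such that
\begin{equation*}
g(y)\leq g_L(x)-\frac L2\|x-y\|.
\end{equation*}
\end{Lemma}
{\bf Proof.} Suppose that there is no such $y$. Since $g(x)\geq g_L(x)$, we then have
\begin{equation}\label{nodescent}
g(y)+\frac L2\|x-y\|\geq g_L(x)\ \;\mbox{for all }y\in X.
\end{equation}
Choose $y_k$ with $g(y_k)+L\|x-y_k\|\to g_L(x)$. By \eqref{nodescent},
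\begin{equation*}
\frac L2\|x-y_k\|\leq g(y_k)+L\|x-y_k\|-g_L(x)\to0.
\end{equation*}
Thus $y_k\to x$, and lower semicontinuity gives $g(x)=g_L(x)$. Now \eqref{nodescent} says that $x$ minimizes $g+\frac L2\|\cdot-x\|$. Hence $\partial g(x)\neq\emptyset$ by Proposition~\ref{facts}(b), a contradiction. $\h$

\medskip
Let $\DC(X)$ be the set of differences of two Lipschitz convex functions on $X$. It is a vector space containing the constants. It is also closed under finite maxima and minima, because
\begin{equation*}
\max\{p_1-q_1,p_2-q_2\}=\max\{p_1+q_2,p_2+q_1\}-(q_1+q_2).
\end{equation*}
We call $D\subset X$ a {\em $Z_\sigma$ set} if it is a countable union of zero sets of functions from $\DC(X)$. Every $Z_\sigma$ set is an $F_\sigma$ set.

A norm is {\em locally uniformly rotund} (LUR) if $\|y_k\|\to\|x\|$ and $\|x+y_k\|\to2\|x\|$ together imply $y_k\to x$. We call $X$ {\em LUR renormable} if it has an equivalent LUR norm. By theorems of Kadec and Troyanski, all separable and all reflexive Banach spaces are LUR renormable; see \cite[Chapters~II and~VII]{dgz}. The proof of assertion (b) below adapts the convex function that Asplund \cite{a} attached to a closed subset of a Hilbert space. Related uses of rotund norms appear in \cite{cb,raja}.

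\begin{Proposition}\label{Z} The following assertions hold:
\begin{enumerate}
\item Every subdifferential domain in $X$ is a $Z_\sigma$ set.
\item If $X$ is LUR renormable, then every $F_\sigma$ set in $X$ is a $Z_\sigma$ set.
\end{enumerate}
\end{Proposition}
{\bf Proof.} (a) Let $g\in\Gamma(X)$. After subtracting an affine minorant we can assume that $g\geq0$. If $x^*\in\partial g(x)$ and $k\geq\|x^*\|$, then $g_k(x)=g_{4k}(x)=g(x)$. If $x\notin\dom\partial g$ and $k\in\N$, then the point $y$ given by Lemma~\ref{descent} for $L=4k$ satisfies $g_k(x)\leq g(y)+k\|x-y\|<g_{4k}(x)$. Therefore, $\dom\partial g$ is the union of the zero sets of the functions $g_{4k}-g_k$, $k\in\N$.

(b) We can assume that the norm is LUR. It suffices to show that a nonempty bounded closed set $K$ is the zero set of a function from $\DC(X)$. Let $\omega(t)=\sqrt{1+t^2}$, and define
\begin{equation*}
p(x)=\omega(\|x\|),\qquad q(x)=\sup\big\{p(y)+\la y^*,x-y\ra\;\big|\;y\in K,\ y^*\in\partial p(y)\big\}.
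\end{equation*}
Both functions are convex and $1$-Lipschitz, and $q\leq p$ with equality on $K$. Suppose that $q(x)=p(x)$. Then there are $y_k\in K$ and $y_k^*\in\partial p(y_k)$ with
\begin{equation*}
\delta_k=p(x)-p(y_k)-\la y_k^*,x-y_k\ra\to0,
\end{equation*}
and we can assume that $\|y_k\|$ converges to some $s\geq0$. We have
\begin{equation*}
\omega\Big(\frac{\|x\|+\|y_k\|}2\Big)\geq\omega\Big(\frac{\|x+y_k\|}2\Big)\geq p(y_k)+\frac{\la y_k^*,x-y_k\ra}2=\frac{\omega(\|x\|)+\omega(\|y_k\|)-\delta_k}2.
\end{equation*}
Since $\omega$ is strictly convex, passing to the limit gives $s=\|x\|$. Since $\omega$ is strictly increasing on $[0,\infty)$, the same inequalities then give $\|x+y_k\|\to2\|x\|$. Hence $y_k\to x$, and so $x\in K$. Thus $K$ is the zero set of $p-q$. $\h$

\medskip
Membership in a $Z_\sigma$ set can be read off from the tail of one sequence of functions.

\begin{Lemma}\label{switch} Let $D\subset X$ be a $Z_\sigma$ set. Then there are functions $b_n\in\DC(X)$, $n\in\N$, with values in $[0,1]$ such that
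\begin{enumerate}
\item if $x\in D$, then $b_n(x)=1$ for all but finitely many $n$;
\item if $x\notin D$, then $b_n(x)=0$ for infinitely many $n$.
\end{enumerate}
\end{Lemma}
{\bf Proof.} Let $D$ be the union of the zero sets of $v_j\in\DC(X)$, $j\in\N$. For $i,j\in\N$ put
\begin{equation*}
u_j=\min\{1,|v_1|,\ldots,|v_j|\},\qquad\theta_i(t)=\max\big\{0,\min\{1,\,2^{i+1}t-1,\,2-2^{i-1}t\}\big\}.
\end{equation*}
The function $\theta_i$ equals $1$ on $[2^{-i},2^{1-i}]$ and vanishes outside $(2^{-i-1},2^{2-i})$. Using a bijection between $\N\times\N$ and $\N$, arrange the functions $1-\theta_i\circ u_j\in\DC(X)$ in a sequence $\{b_n\}$.

If $x\in D$, then $u_j(x)=0$ for all large $j$, and for each remaining $j$ we have $\theta_i(u_j(x))\neq0$ for only finitely many $i$. This proves (a). If $x\notin D$, then for every $j$ we have $u_j(x)\in(0,1]$, so $\theta_i(u_j(x))=1$ for some $i$. This proves (b). $\h$

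\section{Enlarging the Domain of a Subdifferential}

In this section, we prove the main theorem. The function that we construct is a series whose terms come from small multiples of the envelopes $g_L$. Such a multiple can be almost zero on a prescribed piece of $D$ and still be steep at every point outside $\dom\partial g$. Because it is almost zero, a very small threshold from $\DC(X)$ switches it off at chosen points, and the resulting loss of convexity is small enough to be repaired. At a point of $D$ only finitely many terms stay on. At any other point, infinitely many stay on and rule out a subgradient.

\begin{Theorem}\label{main} Let $X$ be a Banach space, let $g\in\Gamma(X)$, and let $D\subset X$ contain $\dom\partial g$. Suppose that the sublevel sets $\{g\leq k\}$, $k\in\N$, approximate $D$ $\sigma$-uniformly. Then $D$ is a subdifferential domain if and only if it is a $Z_\sigma$ set. If $X$ is LUR renormable, this holds if and only if $D$ is an $F_\sigma$ set.
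\end{Theorem}
{\bf Proof.} By Proposition~\ref{Z}, we only have to find $f\in\Gamma(X)$ with $\dom\partial f=D$ when $D$ is a $Z_\sigma$ set. Subtracting an affine minorant from $g$ preserves the assumptions by Lemma~\ref{approx}(b), so let $g\geq0$. Write $D$ as the union of increasing sets $K_n$ on each of which $d(\cdot;\{g\leq k\})\to0$ uniformly.\\[1ex]
{\bf Step 1.} {\em Construction of $f$.} Take the functions $b_n$ from Lemma~\ref{switch}. Choose $a_n>0$ so small that
\begin{equation*}
r_n:=a_nb_n=p_n-q_n,
\end{equation*}
where $p_n$ and $q_n$ are convex and $2^{-n-1}$-Lipschitz. Adding the same constant to both functions, we arrange that $p_n(0)=0$. Then $r_n$ is nonnegative and $2^{-n}$-Lipschitz, and $p=\sum_np_n$ is a finite convex $1$-Lipschitz function.

For all $k\in\N$, $L>0$, and $x\in X$ we have
\begin{equation*}
\frac{g_L(x)}L\leq\frac kL+d\big(x;\{g\leq k\}\big),
\end{equation*}
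so $g_L/L\to0$ uniformly on each $K_n$ as $L\to\infty$. Hence there are $0<L_1<L_2<\cdots$ such that
\begin{equation}\label{small}
\psi_n:=\frac{4^n}{L_n}\,g_{L_n}\leq a_n\ \;\mbox{on }K_n.
\end{equation}
The function $\psi_n$ is nonnegative, convex, and $4^n$-Lipschitz. Define
\begin{equation*}
\ph_n=\max\{\psi_n-r_n,0\},\qquad f=p+\sum_{n=1}^\infty\ph_n.
\end{equation*}
The partial sums
\begin{equation*}
F_N=p+\sum_{n=1}^N\ph_n=\sum_{n=1}^N\max\{\psi_n+q_n,p_n\}+\sum_{n=N+1}^\infty p_n
\end{equation*}
are convex and Lipschitz, and they increase to $f$. Thus $f\colon X\to(-\infty,\infty]$ is convex and lower semicontinuous.\\[1ex]
{\bf Step 2.} $D\subset\dom\partial f$. Let $x\in D$. There is $N$ such that $x\in K_n$ and $r_n(x)=a_n$ for all $n>N$. By \eqref{small}, $\ph_n(x)=0$ for these $n$, so $f(x)=F_N(x)$. Since $f\geq F_N$, we get $\emptyset\neq\partial F_N(x)\subset\partial f(x)$. As $D\supset\dom\partial g\neq\emptyset$, this also shows that $f\in\Gamma(X)$.\\[1ex]
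{\bf Step 3.} $\dom\partial f\subset D$. Suppose that $x\notin D$ and $x^*\in\partial f(x)$; in particular, $f(x)<\infty$. Fix any $n$ with $r_n(x)=0$. Since $x\notin\dom\partial g$, Lemma~\ref{descent} with $L=L_n$ gives a point $y$ such that $\rho=\|x-y\|>0$ and
\begin{equation*}
g_{L_m}(y)\leq g(y)\leq g_{L_n}(x)-\frac{L_n}2\rho\leq g_{L_m}(x)-\frac{L_n}2\rho\ \;\mbox{for all }m\geq n.
\end{equation*}
Consequently, $\psi_n(y)\leq\psi_n(x)-4^n\rho/2$, and $\psi_m(y)\leq\psi_m(x)$ for all $m>n$. We also have $\ph_n(x)=\psi_n(x)$ and $\ph_n(y)\leq\psi_n(y)$. Together with the Lipschitz constants of $\psi_m$ and $r_m$, these relations give
\begin{equation*}
\ph_m(y)-\ph_m(x)\leq\begin{cases}(4^m+2^{-m})\rho&\mbox{if }m<n,\\ -4^n\rho/2&\mbox{if }m=n,\\ 2^{-m}\rho&\mbox{if }m>n.\end{cases}
\end{equation*}
Adding these inequalities to $p(y)-p(x)\leq\rho$ and using $\sum_{m<n}4^m\leq4^n/3$, we obtain
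\begin{equation*}
-\|x^*\|\rho\leq f(y)-f(x)\leq-\Big(\frac{4^n}6-2\Big)\rho.
\end{equation*}
Thus $\|x^*\|\geq4^n/6-2$. By Lemma~\ref{switch}(b) this holds for infinitely many $n$, which is impossible. $\h$

\medskip
Here are two situations in which the approximation assumption holds automatically.

\begin{Corollary}\label{between} Let $X$ be LUR renormable, and let $g\in\Gamma(X)$.
\begin{enumerate}
\item A set $D$ with $\dom\partial g\subset D\subset\dom g$ is a subdifferential domain if and only if it is an $F_\sigma$ set.
\item If $S\subset\overline{\dom g}$ is $\sigma$-compact, then $S\cup\dom\partial g$ is a subdifferential domain.
\end{enumerate}
\end{Corollary}
{\bf Proof.} The sublevel sets of $g$ approximate any set $D\subset\dom g$ $\sigma$-uniformly, as we see by taking $K_j=D\cap\{g\leq j\}$. They approximate $S$ $\sigma$-uniformly by Lemma~\ref{approx}(a), and $S\cup\dom\partial g$ is an $F_\sigma$ set by Proposition~\ref{Z}(a). Both assertions now follow from Theorem~\ref{main}. $\h$

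\begin{Remark}{\rm Completeness of $X$ was used above only to ensure that $D\neq\emptyset$. On the space of finitely supported sequences with the $\ell^2$ norm, Wachsmuth \cite[Theorem~2.1]{w} constructed a finite lower semicontinuous convex function $g$ with $\dom\partial g=\emptyset$. Our argument therefore shows that the subdifferential domains in this incomplete space are exactly its $F_\sigma$ subsets.}
\end{Remark}

\section{Nearly Convex Sets as Subdifferential Domains}

To apply Theorem~\ref{main} to a given set $D$, we no longer need a function whose subdifferential domain equals $D$. It is enough to find one whose subdifferential domain lies in $D$ and whose sublevel sets approximate $D$. In this section, we build such functions from the geometry of $D$. As in \cite{mmw2016,nty}, the set $D$ is nearly convex if $C\subset D\subset\overline C$ for a convex set $C$.

\begin{Proposition}\label{skeleton} Let $X$ be LUR renormable, and let $D\subset X$ be an $F_\sigma$ set. Suppose that there are nonempty closed convex sets $P_1\subset P_2\subset\cdots\subset D$ which approximate $D$ $\sigma$-uniformly. Then $D$ is a subdifferential domain.
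\end{Proposition}
{\bf Proof.} The function
\begin{equation*}
g=\sum_{k=1}^\infty4^k\,d(\cdot;P_k)
\end{equation*}
vanishes on $P_1$ and belongs to $\Gamma(X)$. Take $x\in\dom g$ outside $\bigcup_kP_k$. For any $n\in\N$, choose $y\in P_n$ with $0<\|x-y\|\leq2d(x;P_n)$. Since $d(y;P_k)=0$ for $k\geq n$, we have
\begin{equation*}
g(x)-g(y)\geq4^nd(x;P_n)-\sum_{k<n}4^k\|x-y\|\geq\frac{4^n}6\|x-y\|.
\end{equation*}
As $n$ is arbitrary, $\partial g(x)=\emptyset$. Hence $\dom\partial g\subset\bigcup_kP_k\subset D$.

On each $P_n$ the function $g$ coincides with a finite sum of Lipschitz functions, so it is bounded on bounded subsets of $P_n$. By Lemma~\ref{approx}(b), the sublevel sets of $g$ approximate $D$ $\sigma$-uniformly, and Theorem~\ref{main} applies. $\h$

\medskip
The next theorem requires no assumption on the Banach space.

\begin{Theorem}\label{compact} Every nonempty $\sigma$-compact nearly convex subset $D$ of a Banach space $X$ is a subdifferential domain. If $X$ is reflexive, then we also have $D=\rge\partial h$ for some $h\in\Gamma(X^*)$.
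\end{Theorem}
{\bf Proof.} The closed linear span $Y$ of $D$ is separable, and hence LUR renormable. Let $C$ be convex with $C\subset D\subset\overline C$, let $\{c_i\}$ be a dense sequence in $C$, and put $P_k=\co\{c_1,\ldots,c_k\}\subset D$. By Lemma~\ref{approx}(a) and Proposition~\ref{skeleton}, there exists $f\in\Gamma(Y)$ with $\dom\partial f=D$. Extend $f$ to $X$ by the value $\infty$. The extension belongs to $\Gamma(X)$, and by the Hahn--Banach theorem it has the same subdifferential domain. The last assertion follows from Proposition~\ref{facts}(d) with $h=f^*$. $\h$

\begin{Example}{\rm The convex hull and the linear span of a nonempty $\sigma$-compact set are $\sigma$-compact, so both are subdifferential domains. In a Hilbert space, $\dom\partial f$ is the range of the proximal mapping $(I+\partial f)^{-1}$. The step functions with finitely many jumps form the linear span of the compact set $\{\chi_{(0,t)}\;|\;0\leq t\leq1\}$ in $L^2(0,1)$. Hence there is $f\in\Gamma(L^2(0,1))$ such that the minimizer of
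\begin{equation*}
f(x)+\frac12\|x-z\|^2,\ \;x\in L^2(0,1),
\end{equation*}
is a step function for every $z\in L^2(0,1)$, and every step function is the minimizer for some $z$.}
\end{Example}

In finite dimensions, Theorem~\ref{compact} gives a converse to Minty's theorem and answers the questions from \cite{mmw2016}.

\begin{Corollary}\label{euclid} For a set $D\subset\R^d$ the following are equivalent:
\begin{enumerate}
\item $D$ is a nonempty nearly convex $F_\sigma$ set.
\item $D=\dom\partial f$ for some $f\in\Gamma(\R^d)$.
\item $D=\rge\partial f$ for some $f\in\Gamma(\R^d)$.
\item $D$ is the domain or the range of a maximally monotone mapping on $\R^d$.
\end{enumerate}
\end{Corollary}
{\bf Proof.} The $F_\sigma$ subsets of $\R^d$ are $\sigma$-compact, so (a) implies (b) and (c) by Theorem~\ref{compact}. Each of these implies (d) by Proposition~\ref{facts}(a). If (d) holds, then $D$ is nearly convex by Minty's theorem; see \cite[Theorem~12.41]{rw}. Being a projection of a nonempty closed subset of $\R^d\times\R^d$, it is also nonempty and $\sigma$-compact. $\h$

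\medskip
In particular, not every convex set is a subdifferential domain. An example is the open unit disk together with a subset of the unit circle that is not an $F_\sigma$ set.

We turn next to convex sets that need not be $\sigma$-compact. Since translates of subdifferential domains are subdifferential domains, we can assume that the set contains the origin. Let us call $x\in C$ a {\em positive support point} of a set $C\subset X$ if there exists $x^*\in X^*$ such that
\begin{equation*}
\la x^*,x\ra=\sup\big\{\la x^*,y\ra\;\big|\;y\in C\big\}>0.
\end{equation*}
In contrast to Proposition~\ref{skeleton}, the approximating sets in the following characterization need not be contained in $D$.

\begin{Theorem}\label{convex} Let $X$ be reflexive, and let $D\subset X$ be a convex set with $0\in D$. Then $D$ is a subdifferential domain if and only if it is an $F_\sigma$ set and is approximated $\sigma$-uniformly by nonempty bounded closed convex sets $C_k$, $k\in\N$, all of whose positive support points belong to $D$.
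\end{Theorem}
{\bf Proof.} Suppose first that $D$ is an $F_\sigma$ set and that such sets $C_k$ exist. Let $\sigma_k$ be the support function of $C_k$, choose $R_k>0$ with $C_k\subset R_k\B$, and put $c_k=k(1+R_k)$. Define
\begin{equation*}
h(x^*)=\max\Big\{0,\ \sup_{k\in\N}\big(\sigma_k(x^*)-c_k\big)\Big\},\ \;x^*\in X^*.
\end{equation*}
On the ball of radius $j$ in $X^*$, all terms with $k\geq j$ are negative. Thus $h$ is locally a maximum of finitely many continuous convex functions. If the $k$th term is active at $x^*$, then $\sigma_k(x^*)\geq c_k>0$. In this case $\partial\sigma_k(x^*)$, which is the set of maximizers of $x^*$ over $C_k$, lies in $D$. Since $D$ is convex and contains $0$, Proposition~\ref{facts}(c) gives $\rge\partial h\subset D$. The function $g=h^*\in\Gamma(X)$ therefore satisfies $\dom\partial g\subset D$. Moreover, $h\geq\sigma_k-c_k$ implies that $g\leq c_k$ on $C_k$. By Lemma~\ref{approx}(b) and Theorem~\ref{main}, $D$ is a subdifferential domain.

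Conversely, let $D=\dom\partial f$ with $f\in\Gamma(X)$. Then $D$ is an $F_\sigma$ set by Proposition~\ref{Z}(a). Take $x_0^*\in\partial f(0)$. Replacing $f$ by $f-f(0)-x_0^*+\|\cdot\|^2$, which does not change $\dom\partial f$, we can assume that $f(0)=0$ and $f\geq\|\cdot\|^2$. Define
\begin{equation}\label{Ck}
C_k=\Big\{\frac x{1+s/k}\;\Big|\;(x,s)\in\epi f\Big\},\ \;k\in\N.
\end{equation}
This set contains $0$. It is convex, because the mapping $(x,s)\mapsto x/(1+s/k)$ takes segments in $X\times[0,\infty)$ onto segments. For $(x,s)\in\epi f$, the norm of $x/(1+s/k)$ is at most $\sqrt s/(1+s/k)$, so $C_k$ is bounded.

To see that $C_k$ is closed, let $x_i/(1+s_i/k)\to z$ with $(x_i,s_i)\in\epi f$. If $\{s_i\}$ is unbounded, then the last estimate gives $z=0$. Otherwise a subsequence of $\{(x_i,s_i)\}$ converges to a point $((1+s/k)z,s)$, which lies in $\epi f$. In both cases $z\in C_k$.

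If $f(x)\leq j$, then $x/(1+j/k)\in C_k$, and so $d(x;C_k)\leq j\|x\|/k\leq j^{3/2}/k$. Hence $\{C_k\}$ approximates $D$ $\sigma$-uniformly. Finally, suppose that $x^*$ attains a maximum $\mu>0$ over $C_k$ at $z=x/(1+s/k)$, where $(x,s)\in\epi f$. Then
\begin{equation*}
\la x^*,y\ra\leq\mu+\frac\mu kf(y)\ \;\mbox{for all }y\in\dom f,\qquad\la x^*,x\ra=\mu+\frac\mu ks\geq\mu+\frac\mu kf(x).
\end{equation*}
Subtracting shows that $(k/\mu)x^*\in\partial f(x)$. Thus $x\in D$, and $z\in[0,x]\subset D$. $\h$

\medskip
For linear subspaces, one convex set is enough.

\begin{Corollary} A linear subspace $V$ of a reflexive Banach space is a subdifferential domain if and only if it is an $F_\sigma$ set and $V\subset\bigcup_{k\in\N}kC$ for a bounded closed convex set $C$ whose positive support points belong to $V$.
\end{Corollary}
{\bf Proof.} Such a set $C$ contains $0$, so the sets $C_k=kC$ increase and satisfy the conditions of Theorem~\ref{convex}. Conversely, the set $C=C_1$ from \eqref{Ck} contains $0$ and $x/(1+f(x))$ for every $x\in V$, so it has the required properties. $\h$

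\medskip
The last result of this section shows that in infinite dimensions convexity and the $F_\sigma$ property do not suffice. The obstruction is of the kind familiar from dense barrelled subspaces; see \cite{pb}. The auxiliary function in Step~3 is a standard device for proving local boundedness of monotone mappings; cf.\ \cite{s}.

\begin{Theorem}\label{negative} Every infinite-dimensional Banach space $X$ contains a linear subspace $V$ which is an $F_\sigma$ set but is not the domain of any maximally monotone mapping $A\colon X\tto X^*$. In particular, $V$ is not a subdifferential domain.
\end{Theorem}
{\bf Proof.} {\bf Step 1.} {\em Construction of $V$.} By Mazur's theorem, $X$ has an infinite-dimensional closed subspace $Y$ with a Schauder basis; see \cite[Chapter~1]{ak}. Group the basis into consecutive blocks spanning subspaces $Y_n$ with $\dim Y_n=n$. The associated projections $Q_n\colon Y\to Y_n$ satisfy $c=\sup_n\|Q_n\|<\infty$, and $y=\sum_nQ_ny$ for all $y\in Y$. Let $S_n$ be a finite $(2^{-n-1}/c)$-net of the unit sphere of $Y_n$ that spans $Y_n$. Define
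\begin{equation*}
V_k=\big\{y\in Y\;\big|\;\mbox{each }Q_ny\mbox{ lies in the span of at most }k\mbox{ elements of }S_n\big\}
\end{equation*}
and $V=\bigcup_kV_k$. The sets $V_k$ are closed and stable under scalar multiplication, and $V_k+V_l\subset V_{k+l}$. Thus $V$ is an $F_\sigma$ subspace. It contains every $Y_n$, so it is dense in $Y$. Since $Y_n$ is not a finite union of proper subspaces, there is $y_n\in Y_n$ with $\|y_n\|\leq2^{-n}$ that is not in the span of fewer than $n$ elements of $S_n$. Then $\sum_ny_n\notin V$, so $V\neq Y$.\\[1ex]
{\bf Step 2.} {\em Every $\ph\in\Gamma(Y)$ that is finite on $V$ is continuous on $Y$.} By Baire's theorem in $V_1$, there are $t\in\R$ and an open set $U\subset X$ meeting $V_1$ such that $\ph\leq t$ on $U\cap V_1$. The partial sums $\sum_{n\leq N}Q_ny$ of an element $y\in V_1$ lie in $V_1$, so $U\cap V_1$ contains a point $\bar y\in Y_1+\cdots+Y_N$ for some $N$. Choose $\delta>0$ with $\bar y+3\delta\B\subset U$, and let
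\begin{equation*}
Z=\{z\in Y\;|\;Q_nz=0\mbox{ for all }n\leq N\}.
\end{equation*}

Take $z\in Z$. For each $n$ there is a multiple $e_n$ of an element of $S_n$ such that $\|e_n-Q_nz\|\leq2^{-n-1}\|Q_nz\|/c\leq2^{-n-1}\|z\|$. Then $z_1=z+\sum_n(e_n-Q_nz)$ belongs to $V_1\cap Z$, and $\|z-z_1\|\leq\|z\|/2$. Repeating this with the successive remainders gives
\begin{equation*}
z=\sum_{i=1}^\infty z_i,\qquad z_i\in V_1\cap Z,\qquad\|z_i\|\leq3\cdot2^{-i}\|z\|.
\end{equation*}
If $\|z\|\leq\delta$, then all points $\bar y+2^iz_i$ lie in $U\cap V_1$. Hence $\bar y+z=\sum_i2^{-i}(\bar y+2^iz_i)$ lies in the closed convex set $\{\ph\leq t\}$.

Now let $y\in Y$ be arbitrary. For large $M\geq N$, the vector $z=2\sum_{n>M}Q_ny\in Z$ satisfies $\|z\|\leq\delta$. Then $y$ is the midpoint of $\bar y+z$ and $2y-\bar y-z\in Y_1+\cdots+Y_M\subset V$, so $\ph(y)<\infty$. By Proposition~\ref{facts}(a), $\ph$ is continuous.\\[1ex]
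{\bf Step 3.} {\em $V$ is not a domain.} Suppose that $A$ is maximally monotone with $\dom A=V$, and put
\begin{equation*}
\ph(y)=\sup\Big\{\frac{\la v^*,y-v\ra}{1+\|v\|}\;\Big|\;(v,v^*)\in\gph A\Big\},\ \;y\in Y.
\end{equation*}
If $y^*\in A(y)$, then monotonicity gives $\ph(y)\leq\|y^*\|(1+\|y\|)$. Thus $\ph\in\Gamma(Y)$ is finite on $V$, and it is continuous by Step~2. Fix $y\in Y\setminus V$, and choose $\tau,\eta>0$ such that $\ph\leq\tau$ on $Y\cap(y+2\eta\B)$. Take $(v_k,v_k^*)\in\gph A$ with $v_k\to y$ and $\|v_k-y\|\leq\eta$. Then
\begin{equation*}
\la v_k^*,z\ra\leq\tau(1+\|v_k\|)\ \;\mbox{for all }z\in Y\cap\eta\B.
\end{equation*}
By the Hahn--Banach theorem, there is a bounded sequence $\{u_k^*\}$ in $X^*$ with $u_k^*=v_k^*$ on $Y$. Since $\dom A\subset Y$, we have $\la u_k^*-v^*,v_k-v\ra\geq0$ for all $(v,v^*)\in\gph A$. A weak$^*$ cluster point $u^*$ of $\{u_k^*\}$ then satisfies $\la u^*-v^*,y-v\ra\geq0$ for all $(v,v^*)\in\gph A$. By maximality, $y\in\dom A=V$, a contradiction. $\h$

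\section{Domains of Maximally Monotone Mappings}

This section establishes a counterpart of Theorem~\ref{main} for maximally monotone mappings on a real Hilbert space $H$. There is now no potential to truncate, so we switch a term off by allowing its argument to move within a ball of variable radius.

We use the following classical facts; see \cite[Chapters~20--25]{bc}. A monotone mapping $T\colon H\tto H$ is maximal if and only if $I+T$ is surjective. If $A$ is maximally monotone, then its graph is sequentially closed in the product of the norm and weak topologies, and $A+\partial h$ is maximally monotone for every continuous convex $h\colon H\to\R$. A maximally monotone mapping that is strongly monotone is surjective. In particular, for a maximally monotone $A$ the sets
\begin{equation*}
E_t=\big\{y\in H\;\big|\;A(y)\cap t\B\neq\emptyset\big\},\ \;t>0,
\end{equation*}
are closed, and so $\dom A=\bigcup_{k\in\N}E_k$ is an $F_\sigma$ set.

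\begin{Theorem}\label{monotone} Let $A\colon H\tto H$ be maximally monotone, and let $D\subset H$ contain $\dom A$. Suppose that the sets $E_k$, $k\in\N$, approximate $D$ $\sigma$-uniformly. Then $D$ is the domain of a maximally monotone mapping if and only if it is an $F_\sigma$ set.
\end{Theorem}
{\bf Proof.} Necessity was noted above, so let $D$ be an $F_\sigma$ set. Replacing $A$ by $A+I$ preserves the assumptions by Lemma~\ref{approx}(b). Thus we can assume that $A$ is strongly monotone. Write $D$ as the union of increasing sets $K_n$ on each of which $d(\cdot;E_k)\to0$ uniformly.\\[1ex]
{\bf Step 1.} {\em The building blocks.} By Proposition~\ref{Z}(b) we can take the functions $b_n$ from Lemma~\ref{switch}. Choose $a_n\in(0,8^{-n}]$ such that $r_n:=a_nb_n=p_n-q_n$, where $p_n$ and $q_n$ are convex and $8^{-n}$-Lipschitz. Then choose inductively numbers $t_n>0$ such that, with $\epsilon_n=2^{-n}/(3t_n)$,
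\begin{equation}\label{tn}
d(\cdot;E_{t_n})<a_n/2\ \;\mbox{on }K_n,\qquad t_{n+1}\geq4^n/\epsilon_n.
\end{equation}
Note that $\{t_n\}$ is increasing. Define a continuous convex function on $H\times H$ by
\begin{align*}
\Phi_n(x,y)&=4^n\max\big\{\|x-y\|+q_n(x),\,p_n(x)\big\}\\
&=4^n\max\big\{\|x-y\|-r_n(x),\,0\big\}+4^np_n(x).
\end{align*}
We call $(u,y,v)$ an {\em $n$-triple at $x$} if $v\in\epsilon_nA(y)$ and $(u,-v)\in\partial\Phi_n(x,y)$. Let $B_n(x)$ be the set of first components of these triples. The mapping $B_n$ is monotone, since $n$-triples at $x$ and $x'$ satisfy
\begin{equation*}
\la u-u',x-x'\ra\geq\la v-v',y-y'\ra\geq0.
\end{equation*}

Proposition~\ref{facts}(b), applied to $\Phi_n$ and the indicator function of $\{x\}\times H$, shows that every subgradient $-v$ of $\Phi_n(x,\cdot)$ at $y$ extends to a subgradient $(u,-v)$ of $\Phi_n$ at $(x,y)$. The sum of $\epsilon_nA$ and the subdifferential of $\Phi_n(x,\cdot)$ is maximally and strongly monotone, so it has a zero. Hence $B_n(x)\neq\emptyset$ for all $x\in H$.

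Every $n$-triple at $x$ has the following properties:
\begin{equation}\label{triple}
\begin{array}{l}
\|u-v\|\leq2^{-n},\quad\|v\|\leq4^n,\quad\la v,x-y\ra=\|v\|\,\|x-y\|,\\[0.5ex]
v=0\ \mbox{ if }\|x-y\|<r_n(x),\qquad\|v\|=4^n\ \mbox{ if }\|x-y\|>r_n(x).
\end{array}
\end{equation}
The first one holds because $\Phi_n(x+e,y+e)-\Phi_n(x,y)\leq2^{-n}\|e\|$ for all $e\in H$. The others hold because $v$ is a subgradient of $4^n\max\{\|\cdot\|-r_n(x),0\}$ at $x-y$. By \eqref{tn} and \eqref{triple}, we also have $y\in E_{t_{n+1}}$.\\[1ex]
{\bf Step 2.} {\em If $x\in E_{t_n}$, or if $x\in K_n$ and $r_n(x)=a_n$, then $B_n(x)$ contains a vector of norm at most $2^{1-n}$.} By \eqref{triple}, it suffices to find an $n$-triple at $x$ with $\|v\|\leq2^{-n}$. Take any $n$-triple $(u,y,v)$ at $x$. We can assume that $v\neq0$, so that $\rho=\|x-y\|\geq r_n(x)$.

Suppose that $\rho>0$. There is $y_0\in E_{t_n}$ with $\|x-y_0\|\leq\rho/2$: take $y_0=x$ in the first case, and use \eqref{tn} in the second. Choose $v_0\in\epsilon_nA(y_0)$ with $\|v_0\|\leq\epsilon_nt_n$. By \eqref{triple} and the monotonicity of $A$,
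\begin{equation*}
\frac\rho2\|v\|\leq\la v,y_0-y\ra\leq\la v_0,y_0-y\ra\leq\frac{3\rho}2\epsilon_nt_n,
\end{equation*}
which gives $\|v\|\leq2^{-n}$.

If $\rho=0$, then $r_n(x)=0$, so we are in the case $x\in E_{t_n}$. The subdifferential of $\Phi_n(x,\cdot)$ at $x$ is then $4^n\B$. Thus any $v_0\in\epsilon_nA(x)$ with $\|v_0\|\leq\epsilon_nt_n\leq2^{-n}$ is the last component of an $n$-triple at $x$.\\[1ex]
{\bf Step 3.} {\em An estimate for the sums $T_N=B_1+\cdots+B_N$.} By Step~2 and the monotonicity of $B_m$,
\begin{equation}\label{tail}
\la u_m,x-y\ra\geq-2^{1-m}\|x-y\|\ \;\mbox{whenever }u_m\in B_m(x)\mbox{ and }y\in E_{t_m}.
\end{equation}
We claim that for $n\leq N$,
\begin{equation}\label{key}
u\in T_N(x),\ \|u\|\leq\frac{4^n}2-2\ \Longrightarrow\ \|x-y\|\leq r_n(x)\mbox{ for some }y\in E_{t_{n+1}}.
\end{equation}
Write $u=u_1+\cdots+u_N$ with $u_m\in B_m(x)$, and let $(u_n,y,v)$ be an $n$-triple at $x$. Then $y\in E_{t_{n+1}}$. Suppose that $\rho=\|x-y\|>r_n(x)$. By \eqref{triple}, we have $\la u_n,x-y\ra\geq(4^n-2^{-n})\rho$ and $\|u_m\|\leq4^m+2^{-m}$ for $m<n$. For $m>n$ we can use \eqref{tail}. Summation gives
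\begin{equation*}
\|u\|\rho\geq\la u,x-y\ra\geq\Big(\frac23\cdot4^n-2\Big)\rho,
\end{equation*}
which contradicts the bound on $\|u\|$. This proves \eqref{key}.\\[1ex]
{\bf Step 4.} {\em The limit mapping and its domain.} Let $\gph T$ consist of all norm limits of sequences $(x^N,u^N)\in\gph T_N$, $N\in\N$. Then $T$ is monotone. If $x\in D$, then by Step~2 and Lemma~\ref{switch}(a) we can choose $u_n\in B_n(x)$ with $\|u_n\|\leq2^{1-n}$ for all large $n$. The series $\sum_nu_n$ converges to an element of $T(x)$, so $D\subset\dom T$.

Conversely, let $(x^N,u^N)\in\gph T_N$ converge to $(x,u)$. For every large $n$, \eqref{key} gives $d(x^N;E_{t_{n+1}})\leq r_n(x^N)$ for all $N\geq n$, and hence $d(x;E_{t_{n+1}})\leq r_n(x)$. If $x\notin D$, then $r_n(x)=0$ for one such $n$. Since $E_{t_{n+1}}$ is closed, we get $x\in\dom A\subset D$, a contradiction. Therefore, $\dom T=D$.\\[1ex]
{\bf Step 5.} {\em Maximality of $T$.} Fix $z\in H$. On $H^{N+1}$, add the subdifferential of $\sum_{n\leq N}\Phi_n(x,y_n)$ to the mapping
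\begin{equation*}
(x,y_1,\ldots,y_N)\mapsto\{x\}\times\epsilon_1A(y_1)\times\cdots\times\epsilon_NA(y_N).
\end{equation*}
The sum is maximally and strongly monotone, so its range contains $(z,0,\ldots,0)$. By the subdifferential sum rule, this yields $(x^N,u^N)\in\gph T_N$ with $x^N+u^N=z$.

Fix $\bar x\in D$. Step~4 provides a bounded sequence $\bar u^N\in T_N(\bar x)$, and monotonicity gives $\|x^N-\bar x\|\leq\|z-\bar x-\bar u^N\|$. Hence there is $c>0$ with $\|x^N\|\leq c$ and $\|u^N\|\leq c$ for all $N$.

Let $N$ be so large that $c\leq4^N/2-2$, and let $M>N$. Write $u^M=s+w$ with $s\in T_N(x^M)$ and $w\in(B_{N+1}+\cdots+B_M)(x^M)$. By \eqref{triple}, $\|s\|\leq2\cdot4^N$, so $\|w\|\leq c+2\cdot4^N$. By \eqref{key} with $n=N$, there is $y\in E_{t_{N+1}}$ such that $\|x^N-y\|\leq8^{-N}$. Then \eqref{tail} gives $\la w,x^M-y\ra\geq-2^{1-N}(2c+1)$. Since $x^M-x^N=(u^N-s)-w$ and $T_N$ is monotone, we obtain
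\begin{align*}
\|x^M-x^N\|^2&\leq-\la w,x^M-x^N\ra=-\la w,x^M-y\ra+\la w,x^N-y\ra\\
&\leq2^{1-N}(2c+1)+(c+2\cdot4^N)8^{-N}.
\end{align*}
Thus $\{x^N\}$ converges to some $x\in H$, and $z-x\in T(x)$. This shows that $I+T$ is surjective, so $T$ is maximally monotone. $\h$

\medskip
In the resulting counterpart of Corollary~\ref{between}(a), the convex hull of $\dom A$ takes the place of $\dom g$.

\begin{Corollary} Let $A\colon H\tto H$ be maximally monotone. A set $D$ with
\begin{equation*}
\dom A\subset D\subset\co(\dom A)
\end{equation*}
is the domain of a maximally monotone mapping if and only if it is an $F_\sigma$ set.
\end{Corollary}
{\bf Proof.} The sets $\co(E_j\cap j\B)$, $j\in\N$, cover $D$. By Theorem~\ref{monotone}, it suffices to show that $d(\cdot;E_k)\to0$ uniformly on each of them. Let $x=\sum_i\lambda_ix_i$ be a convex combination of points $x_i\in E_j\cap j\B$, and choose $v_i\in A(x_i)\cap j\B$. For $\mu>0$, put
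\begin{equation*}
y=(I+\mu A)^{-1}(x),\qquad v=\frac{x-y}\mu\in A(y),\qquad\rho=\|x-y\|.
\end{equation*}
The inequality $\sum_i\lambda_i\la v-v_i,y-x_i\ra\geq0$ gives $\rho^2\leq\mu j(\rho+2j)$. Hence $\rho\leq\eta:=j(\mu+\sqrt{2\mu})$, and $y\in E_{\eta/\mu}$. Thus $d(x;E_k)\leq\eta$ for all $k\geq\eta/\mu$. The number $\eta$ does not depend on $x$ and tends to $0$ as $\mu\to0^+$, which proves the uniform convergence. $\h$

\end{document}
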